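# An Area Law for Reconstructing Test Labels from Robust Accuracy Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

How many robust accuracy queries does it take to recover the labels of $n$ test examples from $m$ classes when the perturbation sets overlap? We show that the information in a query is governed by the surface area of the classifier's robust region, not by its volume. For a fixed radius, a fixed dimension $d\ge2$ and $m\le n^{1-1/d-\Omega(1)}$, the answer is $\big(\frac{2d}{d-1}+o(1)\big)\frac{n\log m}{\log(n/m)}$. Beyond $m=n^{1-1/d}$, non-adaptive algorithms need polynomially more queries than adaptive ones. We also determine the dependence on the radius.

## 1 Introduction

Every score reported on a holdout set reveals something about its labels. Xu and Liu [1] studied this leakage when the score is robust accuracy, and measured it by the robust accuracy that an attacker can finally reach. Their lower bounds carry a factor $\Phi_{\mathcal D_{\mathcal X}}(n)$ that deteriorates when the perturbation sets of the test points overlap.

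Overlap does limit that measure. If the radius, the dimension and the number of classes are fixed, a bounded domain splits into finitely many pieces, on each of which a classifier can robustly predict only one label. On random labels, no classifier then exceeds robust accuracy $1/m+o(1)$. Yet the labels may still leak, and whoever learns them can reach perfect clean accuracy. We therefore ask: how quickly do robust accuracy queries reveal the labels themselves?

The answer is an *area law*. With few classes, an ordinary accuracy query is worth $\frac12\log n$ nats. A robust query is worth $\frac12\log A$ nats, where $A$ is the number of test points that can lie along the boundary of a robust region. We prove that no algorithm extracts more, and we construct queries that extract this much.

### 1.1 Related works

**Perfect test label reconstruction.** For ordinary accuracy, the problem is coin weighing or Mastermind. For fixed $m$, the number of non-adaptive queries needed is $(2+o(1))n\log m/\log n$. This is due to Erdős and Rényi [2], Lindström [3] and Cantor and Mills [4] for $m=2$, and to Jiang and Polyanskii [5] in general. Chvátal [6] showed that $O(n\log m/\log n)$ non-adaptive queries suffice for $m\le n^{1-\Omega(1)}$, so adaptivity saves at most a constant factor in that range. Partial reconstruction is studied in [7, 8], which [1] extends to robust accuracy. The schemes in [2–8] assign labels to test points freely, which overlap makes impossible.

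**Geometric queries.** Gerbner and Tóth [9] separate points by convex sets, and Berendsohn and Kozma [10] study group testing with boxes. Both concern yes/no answers and few marked points. We know of no earlier sharp bound for convex counting queries, or for label reconstruction from robust accuracy.

## 2 Summary of our results

Logarithms are natural. We write $X\lesssim Y$ for $X=O(Y)$. Implied constants may depend on all fixed parameters, but not on $n$, $m$ or $r$. We assume throughout that $n$ is large.

### 2.1 Problem formulation

We use the query model of [1]. Fix $d\ge1$, $p\in[1,\infty]$, and a distribution $\mathcal D_{\mathcal X}$ with a bounded density on $[0,1)^d$. The features $x_1,\dots,x_n$ are i.i.d. from $\mathcal D_{\mathcal X}$ and are known to the algorithm. Unless stated otherwise, the labels $\bar c=(c_1,\dots,c_n)$ are uniform on $[m]^n$ and independent of the features.

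Let $\mathcal U(x)=x+r\mathbb B$, where $r>0$ and $\mathbb B$ is the closed unit $\ell_p$ ball. A query is any function $f:\mathbb R^d\to[m]$, and its answer is
$$\mathrm{Acc}_{\mathcal U}(f;S)=\frac1n\sum_{i=1}^n\mathbb 1\{f\equiv c_i\text{ on }\mathcal U(x_i)\}.$$
An algorithm is *non-adaptive* if it chooses all queries before seeing any answer. It achieves *perfect* reconstruction if it outputs $\bar c$ with probability $1-o(1)$. It achieves *near-perfect* reconstruction if it gets $o(n)$ labels wrong in expectation.

Define
$$\nu=\frac nm,\qquad A(s)=\min\big\{s,\ s^{1-1/d}\max(1,1/r)\big\},\qquad k^*=\frac{2n\log m}{\log A(\nu)}.$$
Both $m$ and $r$ may vary with $n$. We assume that, for a fixed $\beta\in(0,1)$,
$$2\le m\le n^{1-\beta},\qquad A(n)\ge n^\beta .$$
For $d\ge2$ and $\beta\le1/2$ the second condition is automatic. The two conditions imply $A(\nu)\ge n^{\beta/2}$.

### 2.2 Our main results

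**Theorem 1** (Informal).

1. *If $m=n^{o(1)}$, then $(1+o(1))k^*$ queries are necessary and sufficient for perfect reconstruction, with or without adaptivity. The same number, asked in two rounds, suffices for worst-case labels.*
2. *If $m\le A(n)n^{-\beta}$, then $(1+o(1))k^*$ non-adaptive queries are necessary and sufficient for near-perfect reconstruction. If also $r\ge\nu^{-1/d}$, this many adaptive queries are necessary and sufficient for perfect reconstruction.*
3. *For every $m$, non-adaptive near-perfect reconstruction takes $n^{1+o(1)}\max\{1,m/A(n)\}$ queries, while $O(n\log m)$ adaptive queries give perfect reconstruction.*

For fixed $m$, $d\ge2$ and $r=n^{-a}$ with $0\le a\le1/d$, the query complexity is
$$\Big(\frac{2}{1-1/d+a}+o(1)\Big)\frac{n\log m}{\log n}.$$
The constant leaves its classical value $2$ when the balls begin to overlap, and it never exceeds $2d/(d-1)$, however large the radius.

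With many classes the effect is much stronger. For $d=2$, fixed $r$ and $m=n^{0.9}$, non-adaptive reconstruction takes $n^{1.4+o(1)}$ robust queries but only $O(n)$ ordinary ones.

### 2.3 Overview of our techniques

- The lower bounds are entropy arguments in the tradition of [2, 11]. Label counts on a fine grid carry negligible information, and they determine each answer except for a boundary term. We bound the boundary by a discrete reverse isoperimetric inequality; see [12] for continuous versions. A random subsample, hidden from the algorithm, then predicts the boundary term. This last step is not specific to robustness. It avoids the factor two that is lost by counting the possible answers to adaptive queries.

- For the upper bounds, we cut independent random caps from convex regions and apply a union bound over competing labelings, as in [2, 6]. The main task is to show that two labelings rarely give the same count. Finite differences, used for halfspace discrepancy by Chazelle, Matoušek and Sharir [13], give fluctuations at every scale. A level-set argument in the style of Halász [14] converts these into anti-concentration. Worst-case labels are handled by a greedy approximation in the style of Frieze and Kannan [15].

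### 2.4 Discussion

Our algorithms are randomized and their decoders use exhaustive search. The dimension is fixed, and the case $d=1$, $r\ge n^{-o(1)}$ is excluded. For polynomially large $m$, we determine the adaptive constant only under the conditions of part 2. Elsewhere our adaptive bounds are within a factor $O(\log n)$ of each other.

## 3 Proofs of main results

As in [1, 16], let $\tilde f(x)=\ell$ if $f\equiv\ell$ on $\mathcal U(x)$, and $\tilde f(x)=\perp$ if there is no such label. Let $Z_\ell$ be the set of test points with label $\ell$. For a region $E$, let $|E|$ be the number of test points in it.

We use the following form of the relative Vapnik–Chervonenkis inequality [17, Section 5].

**(VC)** If a class of sets cuts out $n^{O(1)}$ subsets from any $2n$ points, then with probability $1-O(1/n)$, every $E$ in the class contains $n\Pr(E)\pm O\big(\sqrt{n\Pr(E)\log n}+\log n\big)$ of $n$ i.i.d. points.

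### 3.1 Lower bounds

For $s\in\{\nu,n\}$, let $\mathcal G_s$ be the partition of $[0,1)^d$ into cubes of side $\lambda=1/\lfloor(s/\log^2n)^{1/d}\rfloor$. It has at most $s/\log^2n$ cubes. With probability $1-o(1)$, each contains $O((n/s)\log^2n)$ test points. A query $f$ *crosses* a cube if $\tilde f$ is not constant on it.

**Lemma 1.** *Every query crosses $O(A(s))$ cubes of $\mathcal G_s$.*

*Proof.* We may assume that $f$ is not constant. Let $\Gamma$ be the closed set of points at which $f$ is not locally constant, and let $g(x)$ be the $\ell_p$ distance from $x$ to $\Gamma$. If $g<r$ throughout a cube, then $\tilde f=\perp$ on it. If $g>r$ throughout a cube, then $f$ is constant on the cube's connected $r$-neighbourhood. So each crossed cube contains a point $x$ with $g(x)=r$. Choose one, together with a nearest point $z\in\Gamma$.

Split the chosen points into $O(1)$ classes so that, within a class, the points are at least $\lambda$ apart and the vectors $(z-x)/r$ lie within $1/4$ of a common unit vector $e$. Put $r'=\min(r,1)$.

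Within a class, the tubes $x+[0,r']e+\frac{\lambda}{20}\mathbb B$ are disjoint. Otherwise two chosen points satisfy $x'=x+te+w$ with $0\le t\le r'$ and $\|w\|_p\le\lambda/10$. Then $t\ge0.9\lambda$, and
$$g(x')\le\|x'-z\|_p\le(r-t)+t/4+\lambda/10<r,$$
a contradiction.

Each tube has volume $\gtrsim r'\lambda^{d-1}$ and lies in $[-2,3]^d$. Hence $O(\lambda^{1-d}/r')$ cubes are crossed. Since $\lambda^{-d}\le s$, the lemma follows. $\square$

**Theorem 2.** *Suppose that a $k$-query algorithm achieves near-perfect reconstruction.*

*(a) If it is non-adaptive, or $m=n^{o(1)}$, or $r\ge\nu^{-1/d}$, then $k\ge(1-o(1))k^*$.*

*(b) If it is non-adaptive, then $k\gtrsim nm/(A(n)\log^4n)$.*

*Proof.* By averaging, fix the features and the algorithm's coins so that the occupancy bounds above hold and the expected error is still $o(n)$.

(a) Let $Y_j$ be $n$ times the $j$th answer. Fano's inequality, applied to each label, gives
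$$H(Y_1,\dots,Y_k)\ge(1-o(1))n\log m.\tag{1}$$
Let $P$ contain each test point independently with probability $\alpha=1/\log n$, independently of the labels. Let $T$ record the labels on $P$ and the count of each label in each cube of $\mathcal G_\nu$. The algorithm sees neither $P$ nor $T$. We have
$$H(T\mid P)\le\alpha n\log m+\frac{m\nu}{\log^2n}\log(n+1)=o(n\log m).$$

Let $Y_j'$ be the contribution to $Y_j$ from the cubes crossed by the $j$th query. Let $\hat Y_j$ be $1/\alpha$ times the part of $Y'_j$ that comes from $P$. Both $Y_j-Y_j'$ and $\hat Y_j$ are functions of $(P,T,Y_{<j})$.

Given $\bar c$, the query is fixed and $P$ is still random. Therefore $\mathbb E(\hat Y_j-Y_j')^2\le\mathbb EY_j'/\alpha$. An integer variable $X$ has entropy at most $\frac12\log(2\pi e(\mathbb EX^2+\frac1{12}))$. Applying this to $Y_j'-\lfloor\hat Y_j\rfloor$, and using that $P$ is independent of the answers, we get
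$$H(Y_1,\dots,Y_k)\le H(T\mid P)+\sum_jH(Y_j\mid P,T,Y_{<j})\le o(n\log m)+\sum_j\tfrac12\log O(1+\mathbb EY_j'\log n).$$

By (1), it remains to show that $\mathbb EY_j'\le A(\nu)n^{o(1)}$. By Lemma 1, the crossed cubes contain $O(mA(\nu)\log^2n)$ test points. This settles the case $m=n^{o(1)}$. It also settles the non-adaptive case, where each point is correct with probability at most $1/m$.

Finally, let $r\ge\nu^{-1/d}$. Points at which $\tilde f$ takes different labels are more than $2r$ apart, so $\tilde f$ takes $O((1+\lambda/r)^d)=O(\log^2n)$ values on a cube. With probability $1-1/n$, every cube has $O(\log^2n)$ points of each label. Hence $\mathbb EY_j'\lesssim A(\nu)\log^4n$.

(b) Use $\mathcal G_n$. Call a pair (cube, label) *probed* if some query $f$ crosses the cube and $\tilde f$ takes that label at one of its test points. There are $O(kA(n)\log^2n)$ probed pairs. Call a test point *exposed* if its cube and its true label form a probed pair. The expected number of exposed points is $O(kA(n)\log^4n/m)$.

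Match the test points within each cube, leaving $o(n)$ unmatched. Consider the event that two given matched points are unexposed and have different labels. Swapping their labels preserves this event and every answer. Given the event, the algorithm therefore mislabels the first point with probability at least $1/2$. The expected error is thus at least $n/8-o(n)-O(kA(n)\log^4n/m)$, which proves (b). $\square$

### 3.2 Upper bounds

All our queries are of the following kind.

**Lemma 2.** *Let $R$ be a finite union of convex sets at pairwise distance greater than $2r$. For any label $\ell$, one query returns $|Z_\ell\cap R|$.*

*Proof.* Replace each convex set by the convex hull $K_j$ of its test points, and let $F=\bigcup_j(K_j+r\mathbb B)$. Set $f=\ell$ on $F$. Off $F$, set $f=1$ at rational points and $f=2$ elsewhere. Then $\tilde f=\ell$ on each $K_j$.

If $\mathcal U(x)\subseteq F$, then by connectedness $\mathcal U(x)$ lies in a single $K_j+r\mathbb B$, and comparing support functions gives $x\in K_j$. Otherwise $\mathcal U(x)$ contains an open set disjoint from the closed set $F$, so $\tilde f(x)=\perp$. $\square$

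**Corollary 1.** *If all but $n'$ labels are known, the rest can be found with $O(m+n'\log m)$ adaptive queries.*

*Proof.* Order the unknown points by their first coordinate. A slab query, after subtracting the known labels, counts a label on any run of consecutive unknown points. Split the points into runs of length at most $m$, count each label in each run, and locate the occurrences by bisection. $\square$

**Random regions.** Fix $\delta\in(0,1)$ and set
$$\epsilon=\frac{\delta\beta^2}{100d},\quad L=n^\epsilon,\quad\gamma=L^{-4},\quad\mu=\nu L^{-12},\quad\tau=\lceil\nu L^{-9}\rceil,\quad\rho=\min\{1,\max(r,n^{-1/d})\}.$$
Then $A(n)=n^{1-1/d}/\rho$, and both $\nu$ and $A(n)$ are at least $L^{100}$.

The *blocks* are the cubes $\rho(g+[0,1)^d)$, $g\in\mathbb Z^d$, that meet $[0,1)^d$. Write a point of a block as $x=\rho(g+(y,z))$ with $y\in[0,1)^{d-1}$ and $z\in[0,1)$. For $j\in\mathbb Z^{d-1}$ and $h\in\mathbb Z$, define
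$$u=y/\gamma-j,\qquad\sigma=(z-\|y\|_2^2)/\gamma^2-h,\qquad t=\sigma+\|u\|_2^2.$$
The *cell* $(g,j,h)$ is the part of the block where $u\in[0,1)^{d-1}$ and $\sigma\in[0,1)$. We keep only the cells that are nonempty as sets.

The quadratic terms in $t$ cancel, so $x\mapsto(u,t)$ is affine. Its inverse has Jacobian $\rho^d\gamma^{d+1}$, and is $O(\rho)$-Lipschitz because $\|\gamma j\|_\infty\le1$. The Jacobian is at most $\gamma^3$; for $d=1$ this uses $\rho=1/A(n)\le\gamma$.

A *group* $G$ consists of all cells with given values of $g\bmod4$, $j\bmod6d$ and $h$. There are $O(L^8)$ groups, and they partition the test points.

Let $D=2d+1$. For $a\in[-1,1]^{d-1}$ and $b\in[-D,D]$, a cell has the *cap*
$$C(a,b)=\{x\text{ in its block}:\ \sigma\ge0,\ \pi_a(x)<b\},\qquad\pi_a(x)=t-a\cdot u.$$
On the cell itself, $|\pi_a|\le2d-1$. On a cap, $\sigma+\|u\|_2^2-\sqrt d\|u\|_2<D$, so $\|u\|_2<3d$ and $\sigma=O(1)$. In particular, caps of different cells of one group are disjoint.

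A *slice of width $w$* is a set $\Sigma=C(a,b+w)\setminus C(a,b)$. It has volume $O(\gamma^3w)$, and all slices of a group lie in a fixed set of volume $O(\gamma^2)$. There are $n^{O(1)}$ cells, and the slices of a cell are cut from a fixed set by two halfspaces. So (VC) applies, and with probability $1-O(1/n)$,
$$|\Sigma|\lesssim m\mu w+\log n\ \text{ for all slices},\qquad\text{the slices of each group cover }O(nL^{-8})\text{ test points}.\tag{2}$$

To draw a *random region* $R$ for $G$, choose $(a,b)$ independently for each cell of $G$. The coordinates of $a$ are i.i.d. with a fixed $C^\infty$ density supported in $[-1,1]$, and $b$ is independent and uniform on $[-D,D]$. In each block containing a cell of $G$, take the convex set $\{\sigma\ge0\}$ and remove the chosen caps. This amounts to intersecting it with halfspaces. Distinct blocks of a group are at least $3\rho>2r$ apart, so Lemma 2 applies to the union $R$.

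**Anti-concentration.** For a real function $v$ on the test points, write $v(E)=\sum_{x_i\in E}v(x_i)$. For a fixed group $G$, put
$$q(v)=\Pr\{v(R)=0\},\qquad\psi(v)=\sum_{\text{cells of }G}\Big(1-\big|\mathbb Ee^{iv(C)}\big|^2\Big)=\frac12\sum_{\text{cells of }G}\mathbb E\big|1-e^{i(v(C)-v(C'))}\big|^2,$$
where $C$ and $C'$ are independent random caps of the cell. The second expression shows that $\sqrt\psi$ is even and subadditive, and that $\sqrt{\psi(v)}\le n\|v\|_\infty$. Since the caps are disjoint and independent,
$$|\mathbb Ee^{iv(R)}|\le e^{-\psi(v)/2}.\tag{3}$$

A *difference* is a function $v$ with values in $\{0,\pm1\}$. For $1\le M\le m$, set
$$\eta_M=\frac{(M/n)^{1/d}}L,\qquad V(M)=\nu\min\Big\{1,\frac{(M/n)^{1/d}}\rho\Big\},\qquad w_M=\frac{V(M)}{\nu L^2},\qquad\theta_M=\frac{L^6}{\sqrt{V(M)}}.$$
Note that $V(1)=A(n)/m$ and $V(m)=A(\nu)$. A point of the support of $v$ is *$M$-isolated* if no other support point lies within Euclidean distance $\eta_M$.

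**Lemma 3.** *Let $v$ be a difference with $s$ points in $G$ that are $M$-isolated, and let $0<w\le w_M$. If $|\theta v(\Sigma)|\le\pi$ for all slices of $G$ of width $w$, then $\psi(\theta v)\gtrsim\theta^2sw$.*

*Proof.* Fix a cell and let $I$ be its set of $M$-isolated points. Let $J=\lceil3/\epsilon\rceil$ and
$$K=\sum_{l=0}^J(-1)^l\binom Jl\mathbb 1_{[l,l+1)},\qquad K^*(\zeta)=\int K(\xi)K(\xi+\zeta)\,d\xi.$$
Both functions integrate to zero against polynomials of degree less than $J$. Moreover, $K^*$ is bounded, is supported in $[-J-1,J+1]$, and has $K^*(0)\ge1$.

For each support point $x$ in the block with $\sigma\ge0$, let $\phi_x(a,b)=K((\pi_a(x)-b)/w)$. Use the inner product $\langle\phi,\phi'\rangle=\mathbb E_a\int_{-2d}^{2d}\phi\phi'\,db$. If $x\in I$, then $\phi_x$ vanishes for $b\notin[-2d,2d]$, because $(J+1)w\le1$. Therefore
$$\langle\phi_x,\phi_{x'}\rangle=w\,\mathbb E_aK^*(\zeta),\qquad\zeta=(\Delta t-a\cdot\Delta u)/w,$$
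where $(\Delta u,\Delta t)$ is the difference of the coordinates of $x'$ and $x$. In particular $\|\phi_x\|^2\ge w$.

If $x'\ne x$, isolation gives $\|(\Delta u,\Delta t)\|_2\gtrsim\eta_M/\rho\ge Lw$. There are two cases.

- If $\|\Delta u\|_\infty$ is at most a small constant times $Lw$, then $|\zeta|\gtrsim L$ for every $a$, and the inner product is zero.
- Otherwise, condition on all coordinates of $a$ except one at which $|\Delta u|$ is largest. Then $\zeta$ has a density whose $J$th derivative is $O(L^{-J})$. Expanding this density by Taylor's theorem on the support of $K^*$ gives $|\langle\phi_x,\phi_{x'}\rangle|\lesssim wL^{-J}\le wn^{-3}$.

Consequently $F=\sum_xv(x)\phi_x$ satisfies
$$\|F\|^2\ge\sum_{x\in I}\|\phi_x\|^2-2\sum_{x\in I}\sum_{x'\ne x}|\langle\phi_x,\phi_{x'}\rangle|\ge|I|w/2.$$
Write $\Sigma(a,b)=C(a,b+w)\setminus C(a,b)$. Since $F(a,b)=\sum_l(-1)^l\binom Jlv(\Sigma(a,b+lw))$, the triangle inequality gives
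$$\mathbb E_a\int_{-D}^{D-w}v(\Sigma(a,b))^2\,db\gtrsim|I|w.$$

Let $X(a,b)=e^{i\theta v(C(a,b))}$. By hypothesis, $|X(a,b+w)-X(a,b)|\ge\frac2\pi|\theta v(\Sigma(a,b))|$. Hence
$$\theta^2|I|w\lesssim\mathbb E_a\int_{-D}^{D-w}|X(a,b+w)-X(a,b)|^2\,db\le8D\,(1-|\mathbb EX|^2).$$
Summing over the cells proves the lemma. $\square$

Call a difference *flat* on $G$ if $|v(\Sigma)|\le L\sqrt{1+\mu w}$ for all slices of $G$, where $w$ is the width of $\Sigma$.

**Lemma 4.** *Let $v$ be a difference.*

*(a) If $v$ is flat on $G$ and has at least $\tau$ points in $G$ that are $M$-isolated, then $\psi(\theta v)\gtrsim L\min\{1,\theta^2/\theta_M^2\}$ for $0<\theta\le1/L$.*

*(b) For every $\theta$, we have $q(v)\le\exp(-\Omega(\min\{1,\psi(\theta v)\}))$.*

*(c) If $\psi(\theta v)>8\log n$ for all $\theta\in[\theta_M,1/L]$, then $q(v)\le3L^7/\sqrt{V(M)}$.*

*Proof.* (a) Take $w=\min\{w_M,1/(\mu L^2\theta^2)\}$. Flatness gives $|\theta v(\Sigma)|\le\sqrt2$ on slices of this width. Also $\theta^2\tau w\ge\min\{L^{-11}V(M)\theta^2,L\}$. Apply Lemma 3.

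(b) By (3), $2q(v)-1\le|\mathbb Ee^{i\theta v(R)}|\le e^{-\psi(\theta v)/2}$.

(c) Let $E=\{\theta\in[0,2\pi]:\psi(\theta v)\le2\log n\}$. For $\theta,\theta'\in E$, subadditivity gives $\psi((\theta-\theta')v)\le8\log n$. So $E$ meets each interval of length $1/L$ in a set of diameter at most $\theta_M$. As $v(R)$ is an integer, Fourier inversion and (3) yield
$$q(v)\le\frac1{2\pi}\int_0^{2\pi}e^{-\psi(\theta v)/2}\,d\theta\le\frac1n+2L\theta_M\le3L\theta_M.\qquad\square$$

We now give the algorithm for few classes. A test point is *crowded* if another test point lies within distance $\eta_1$. The expected number of crowded points is $O(n/L)$.

---

**Algorithm 1** $\mathcal A^{few}$

1. Find $N_{G,\ell}=|Z_\ell\cap G|$ for every group $G$ and label $\ell$.
2. Query every crowded point on its own, with every label.
3. Let $k_0=\lceil nL^{-9}\log^2n\rceil$. For each $G$ and $\ell$, count label $\ell$ in
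$$k_{G,\ell}=k_0+\big\lceil(2+\delta)N_{G,\ell}\log m/\log A(\nu)\big\rceil$$
independent random regions for $G$.
4. Output any labeling that fits the answers and has at most $N_{G,\ell}$ points of label $\ell$ in $G$, for all $G$ and $\ell$.

---

**Theorem 3.** *Let $m=n^{o(1)}$. With probability $1-o(1)$ over the features, the following holds for every labeling $\bar c$: $\mathcal A^{few}$ makes at most $(1+\delta)k^*$ queries in two rounds and outputs $\bar c$ with probability $1-o(1)$. For uniform labels, one round suffices.*

*Proof.* Fix features that satisfy (2) and have at most $nL^{-1/2}$ crowded points.

*Number of queries.* Within its block, a cell is the difference of the convex sets $\{u\in[0,1)^{d-1},\sigma\ge0\}$ and $\{u\in[0,1)^{d-1},\sigma\ge1\}$. Cells of a group with the same $j$ can be counted together, so Step 1 takes $O(mL^{4d+4})$ queries. The total is $(1+\delta/2)k^*+o(n/\log n)$.

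For uniform labels, omit Step 1 and use $N_{G,\ell}=|G|/m+\tau$. These numbers sum to $(1+o(1))n$, and they bound the true counts with probability $1-o(1)$. Below we use only that they are upper bounds.

*Resonant sets.* Fix $G$ and $\ell$, and consider sets $Z'$ that agree with $Z_\ell$ on the crowded points. Every support point of the difference of two such sets is $1$-isolated. Call $Z'$ *resonant* if $\psi(\theta(\mathbb 1_{Z'}-\mathbb 1_{Z_\ell}))\le8\log n$ for some $\theta\in[\theta_1,1/L]$. We claim that
$$\text{resonant sets have at most }\exp(O(k_0/\log n))\text{ distinct traces }Z'\cap G.\tag{4}$$

Let $\xi$ be the indicator of $Z'$ on the test points covered by the slices of $G$. Start with $\hat\xi=0$. While some slice has $|(\xi-\hat\xi)(\Sigma)|>\sqrt{L|\Sigma|}$, add $\pm\sqrt{L/|\Sigma|}\,\mathbb 1_\Sigma$ to $\hat\xi$, with the sign of the discrepancy. Each step lowers $\|\xi-\hat\xi\|_2^2$ by at least $L$. By (2) there are $O(nL^{-9})$ steps, each with $n^{O(1)}$ options. So the final $\hat\xi$ takes $\exp(O(k_0/\log n))$ values.

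Suppose that two resonant sets $Z',Z''$ have the same $\hat\xi$ and have witnesses $\theta',\theta''$ within $1/n$ of each other. Their difference $v$ satisfies $|v(\Sigma)|\le2\sqrt{L|\Sigma|}$. It is therefore flat, by (2) and $m\log n=o(L)$. Subadditivity gives $\sqrt{\psi(\theta'v)}\le2\sqrt{8\log n}+1$. By Lemma 4(a), the two sets differ at fewer than $\tau$ points of $G$. Each $\hat\xi$ thus accounts for at most $n(n+1)^\tau$ traces, which proves (4).

*Union bound.* Take a labeling with classes $Z'_\ell$ that is correct on the crowded points and obeys the bounds in Step 4. It fits the answers of Step 3 with probability $\prod_{G,\ell}q^{k_{G,\ell}}$, where $q=q(\mathbb 1_{Z_\ell'}-\mathbb 1_{Z_\ell})$ is computed for $G$. We bound each factor in terms of the trace $Z'_\ell\cap G$ alone.

Let $s=|(Z_\ell'\triangle Z_\ell)\cap G|$. Apply Lemma 3 with $M=1$, $w=1/\mu$ and $\theta=1/L$. This is allowed because $\mu w_1=V(1)L^{-14}\ge1$, and slices of this width hold at most $L$ points. With Lemma 4(b), we obtain $q\le\exp(-\Omega(\min\{1,s/\tau\}))$. Incorrect traces are of three types.

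- If $1\le s<\tau$, the factor is at most $n^{-4s}$. The sum over these traces is $O(n^{-3})$.
- If $s\ge\tau$ and the trace belongs to some resonant set, the factor is $e^{-\Omega(k_0)}$. By (4), the sum is again $O(n^{-3})$.
- Otherwise $Z_\ell'$ is not resonant. Lemma 4(c) and $V(1)\ge A(\nu)/m$ give $q\le A(\nu)^{-1/(2+\delta)}$. The factor is at most $2^{-k_0}m^{-N_{G,\ell}}$.

To specify a labeling of $G$, choose the set $\Lambda$ of labels of the third type and the traces of all other labels. At most $\sum_{\ell\in\Lambda}N_{G,\ell}$ points remain, and they can be labeled in at most $\prod_{\ell\in\Lambda}m^{N_{G,\ell}}$ ways. The expected number of wrong labelings that survive is therefore at most
$$\prod_{G,\ell}\big(1+O(n^{-3})+2^{-k_0}\big)-1=o(1).\qquad\square$$

When $m$ is polynomially large, a competing class can lie very close to the true one, and we must treat each distance scale separately.

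Let $N_G=\lceil\nu\mathcal D_{\mathcal X}(G)\rceil+\tau$, so that $\sum_GN_G=(1+o(1))\nu$. A point of a set $Z$ is *exceptional* if it is crowded or lies within $\eta_m$ of another point of $Z$. A set $Z$ of test points is *typical* if:

- $\big||Z\cap\Sigma|-\nu\mathcal D_{\mathcal X}(\Sigma)\big|\le\frac L2\sqrt{1+\mu w}$ for every slice $\Sigma$, of any width $w$;
- $|Z\cap G|\le N_G$ for every group $G$;
- $Z$ has at most $\nu L^{-1/2}$ exceptional points.

Each $Z_\ell$ has $O(\nu/L)$ exceptional points in expectation. By (VC) and Markov's inequality, it is typical with probability $1-O(L^{-1/2})$. The difference of two typical sets is flat on every group.

---

**Algorithm 2** $\mathcal A^{many}$

1. If $m\le A(n)n^{-\beta}$, let $k_G=\lceil(2+\delta)N_G\log m/\log A(\nu)\rceil$. Otherwise let $k_G=\lceil L^{14}N_G\max\{1,m/A(n)\}\rceil$.
2. For each $G$ and $\ell$, count label $\ell$ in $k_G$ independent random regions for $G$.
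3. Let $\hat Z_\ell$ be a typical set that fits the answers for label $\ell$, or the empty set if there is none.
4. Give each point a label $\ell$ whose set $\hat Z_\ell$ contains it, or label $1$ if there is none.

---

**Theorem 4.** *Let $m\ge n^\beta$. Then $\mathcal A^{many}$ achieves near-perfect reconstruction with at most $n^{1+\delta}\max\{1,m/A(n)\}$ non-adaptive queries. If $m\le A(n)n^{-\beta}$, it makes at most $(1+\delta)k^*$ queries. A further $o(k^*)$ adaptive queries give perfect reconstruction.*

*Proof.* The query counts of $\mathcal A^{many}$ follow from Step 1. By (VC), with probability $1-O(1/n)$ every Euclidean ball of radius $\eta_M$ holds $O(M\log n)$ test points, for all $M$. Assume this, fix $\ell$, and assume that $Z=Z_\ell$ is typical.

Let $Z'$ be typical and let $v=\mathbb 1_{Z'}-\mathbb 1_Z$. The *level* of a group is the largest $M\in\{1,2,4,\dots\}$ with $M\le m$ such that the group has at least $\tau$ points that are $M$-isolated for $v$. A group with a level is *heavy*, and the others are *light*.

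*Counting competitors.* Form a list of the following points:

- the exceptional points of $Z'$;
- the points of $Z\triangle Z'$ in light groups;
- the $2M$-isolated points in each group of level $M\le m/2$.

A support point that is not $1$-isolated is crowded, hence exceptional in $Z$ or $Z'$. So the list has $O(\nu L^{-1/2}+L^8\tau)=O(\nu L^{-1/2})$ points. The *record* of $Z'$ consists of the levels, the list, and which listed points belong to $Z'$. There are $\exp(O(\nu L^{-1/2}\log n))$ records, and a record determines $Z'$ on the light groups.

Consider an unlisted point of $Z'\setminus Z$ in a group of level $M\le m/2$. Another support point lies within $\eta_{2M}\le\eta_m$ of it. That point belongs to $Z$, since the first point is not exceptional. So all unlisted points of $Z'\cap G$ are among the $O(\nu M\log n)$ test points within $\eta_{2M}$ of $Z$. If $M>m/2$, the whole test set has only $n\le2\nu M$ points.

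In both cases, since $N_G\ge\nu L^{-9}$, the number of possibilities for $Z'\cap G$ given the record is at most
$$\big(O(\nu M\log n)/N_G\big)^{N_G}\le(L^{10}M)^{N_G}.\tag{5}$$

*Eliminating competitors.* We claim that a group of level $M$ satisfies
$$q(v)^{k_G}\le(L^{11}M)^{-N_G}.\tag{6}$$
First let $m\le A(n)n^{-\beta}$, so that $V(M)\ge V(1)\ge n^\beta$. Since $\log V(M)$ is concave in $\log M$, we also have $\log V(M)\ge\frac{\log M}{\log m}\log A(\nu)$. Lemma 4(a) and (c) give
$$(2+\delta)\log\frac1{q(v)}\ge\Big(1+\frac\delta2\Big)\log V(M)-22\log L\ge\frac{\log M}{\log m}\log A(\nu)+\frac{\delta\beta}4\log n.$$
Multiplying by $N_G\log m/\log A(\nu)$ proves (6), because $\log m/\log A(\nu)\ge\beta$ and $\delta\beta^2/4\ge11\epsilon$.

For the other choice of $k_G$, apply Lemma 4(a) and (b) with $M=1$ and $\theta=1/L$. They give $q(v)\le\exp(-\Omega(L^{-13}\min\{1,V(1)\}))$. Thus $q(v)^{k_G}\le e^{-\Omega(LN_G)}$, which again implies (6).

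By (5) and (6), the probability that some typical $Z'$ with $\sum_{G\text{ heavy}}N_G\ge\nu L^{-1/4}$ fits the answers is at most
$$\exp\big(O(\nu L^{-1/2}\log n)-\nu L^{-1/4}\big)\le1/n.$$
Every other typical $Z'$ has $|Z\triangle Z'|\lesssim\nu L^{-1/4}$. The excluded events have total probability $O(L^{-1/2})$. Since $|\hat Z_\ell|\le2\nu$ and $\mathbb E|Z_\ell|^2\lesssim\nu^2$, the Cauchy–Schwarz inequality yields
$$\mathbb E\sum_\ell|Z_\ell\triangle\hat Z_\ell|\lesssim nL^{-1/4}.\tag{7}$$
This proves near-perfect reconstruction.

*Removing the last errors.* A cell lies in a slice of width $2D$, so it holds $O(\mu)$ points of $\hat Z_\ell$. Split $\hat Z_\ell$ into $O(L^8\mu)=O(\nu L^{-4})$ sets $W$, each lying in one group and having at most one point per cell.

Within a block, every point of $W$ is a vertex of the convex hull of the points of $W$ there, because the halfspace $\{t<D\}$ of its cell contains none of the others. Deleting vertices from a polytope leaves a convex set. So, by Lemma 2, two queries count label $\ell$ on any subset of $W$.

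Bisection now identifies $\hat Z_\ell\setminus Z_\ell$, using $O(1)$ queries per set $W$ and $O(\log n)$ per point found. The labels on $\bigcup_\ell(\hat Z_\ell\cap Z_\ell)$ are then known, and Corollary 1 finds the rest. By (7), the expected cost is $O(m+nL^{-1/4}\log n)$. By Markov's inequality, the procedure finishes within $n/\log^2n=o(k^*)$ queries with probability $1-o(1)$. $\square$

*Proof of Theorem 1.* Theorem 2 gives the lower bounds. For the upper bounds, every sequence of instances has a subsequence on which either $m=n^{o(1)}$ or, after decreasing $\beta$, $m\ge n^\beta$. Apply Theorem 3 or Theorem 4 accordingly, and let $\delta$ tend to zero. The bound $O(n\log m)$ is Corollary 1. $\square$

## 4 Conclusion

Overlapping perturbation sets can hold robust accuracy at chance level while doing little to hide the labels. With few classes and $d\ge2$, they slow reconstruction by a factor of at most $d/(d-1)$, and this factor is attained at every fixed radius. With more than $A(n)$ classes they can slow a non-adaptive attacker by a polynomial factor, but an adaptive attacker still succeeds with $O(n\log m)$ queries.
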